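# Limit points of a second order augmented Lagrangian method for symmetric cone complementarity constraints: a sharp condition beyond M-stationarity under MPCC-LICQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** For mathematical programs with complementarity constraints (MPCCs), several second order methods reach Mordukhovich stationary (M-stationary) points under the tailored linear independence condition MPCC-LICQ. Andreani, Secchin, and Silva proved this for a general purpose augmented Lagrangian method. We show that for semidefinite, second order, and other nonpolyhedral symmetric cones, second order information gives strictly more. For $C^2$ data, every feasible accumulation point of the conic version of that method at which MPCC-LICQ holds is *one-sided stationary*. This means that, in each block of the cone, one of the two biactive multipliers is positive semidefinite and the other is positive semidefinite on the range of the first. Neither strict complementarity nor bounded multipliers are assumed. Under MPCC-LICQ, no stronger first order conclusion is possible. The proof rests on the automorphisms of the cone, and it also covers penalty, relaxation, smoothing, and barrier schemes that depend only on the eigenvalues of the complementarity product.

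**Key words.** mathematical programs with complementarity constraints, symmetric cones, second order methods, M-stationarity

**AMS subject classifications.** 90C30, 90C33, 90C22, 65K05

## 1. Introduction

We study the *mathematical program with symmetric cone complementarity constraints*

$$
\text{(SCMPCC)}\qquad
\begin{aligned}
\min\quad & f(x)\\
\text{s.t.}\quad & H(x)=0,\quad G(x)\le 0,\\
& g(x)\in K,\quad h(x)\in K,\quad \langle g(x),h(x)\rangle\le 0 .
\end{aligned}
$$

Here $K$ is a symmetric cone in a Euclidean space $E$, and $f:\mathbb R^n\to\mathbb R$, $H:\mathbb R^n\to\mathbb R^{n_H}$, $G:\mathbb R^n\to\mathbb R^{n_G}$, $g,h:\mathbb R^n\to E$ are of class $C^2$. The cone may be any product of half-lines, second order cones, and cones of positive semidefinite matrices. The choice $K=\mathbb R^m_+$ gives the usual MPCC. The other cones model rank constraints, bilinear matrix inequalities, and bilevel problems with a conic or robust lower level [7, 23].

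Standard constraint qualifications fail for these problems. Algorithms are therefore compared through the weak, Clarke, Mordukhovich, and strong stationarity concepts (W-, C-, M-, and S-stationarity). For $K=\mathbb R^m_+$ and under MPCC-LICQ, first order augmented Lagrangian methods reach C-stationary points [12]. Second order conditions in the subproblems lead to better limits for smoothing [9], relaxation [19], penalty [11], and elastic mode [5] schemes. Andreani, Secchin, and Silva [4] proved that the second order augmented Lagrangian method of [1], which penalizes the complementarity constraints like any others, reaches M-stationary points; see also [3]. They observed that S-stationarity may fail, and they raised the question of how other second order methods behave.

Ding, Sun, and Ye [7] and Ye and Zhou [23] extended the stationarity concepts to semidefinite and second order cones. Convergence results in this setting include those of Yan and Fukushima [22] for smoothing and those of Wu and Zhang [21] for the bilinear penalty, which are the closest to our subject. First order augmented Lagrangian methods were studied recently in [10, 16, 18]; in [18] the limits are W- or C-stationary. The method of [13] reaches M-stationary points under weak assumptions, provided that one can project onto the complementarity set (see [6] for this projection problem).

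M-stationarity looks like the natural target, since its multipliers are by definition the limits of strong multipliers. For matrices, however, it accepts poor points. Take $D=\operatorname{diag}(1,-1)$ and consider, over symmetric $2\times2$ matrices,

$$
\min\ \tfrac12\|X-D\|^2+\tfrac12\|Y-D\|^2\quad\text{s.t.}\quad X\succeq0,\ \ Y\succeq 0,\ \ \langle X,Y\rangle\le0. \tag{1}
$$

The origin satisfies MPCC-LICQ, and it is M-stationary with nonsingular multipliers. In an ordinary MPCC this would force S-stationarity. Here the objective decreases linearly along a feasible ray, and a first order method can converge to the origin (Example 4.2).

In this paper we determine exactly which first order condition the second order method delivers. Let $a$ and $b$ be the multipliers of $g$ and $h$. In the case of one matrix block, let $a_\beta$ and $b_\beta$ be their compressions to $\ker g(x^*)\cap\ker h(x^*)$. We call a W-stationary point *one-sided stationary* (O-stationary) if

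$$
\bigl(a_\beta\succeq0\ \text{ and }\ a_\beta b_\beta a_\beta\succeq0\bigr)\qquad\text{or}\qquad\bigl(b_\beta\succeq0\ \text{ and }\ b_\beta a_\beta b_\beta\succeq0\bigr).
$$

For $K=\mathbb R^m_+$, imposing this on each component gives M-stationarity. The condition is strictly stronger than M-stationarity as soon as a biactive block has rank two or more (Proposition 2.6). At feasible points that satisfy MPCC-LICQ, we prove the following.

- Accumulation points of the second order augmented Lagrangian method are O-stationary and satisfy a weak second order condition (Theorem 3.7). They are S-stationary if the biactive multipliers are nonsingular. For generically perturbed $C^\infty$ data they are strict local minimizers (Corollary 3.8).
- O-stationarity also holds at limits of local minimizers of any scheme that replaces complementarity by a function of the eigenvalues of the product $g(x)h(x)$. For the usual smooth schemes, approximate second order points suffice (Theorem 3.9).
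- Every O-stationary point is the limit of a run of the method for some objective with the same gradient at that point (Theorem 4.1).

To our knowledge, the fact that these methods exclude M-stationary points in this way is new. A related effect is known for matrices of bounded rank, where Levin, Kileel, and Boumal [14] use second order points of a smooth parametrization to avoid spurious limits.

The mechanism here is a symmetry. The change $(X,Y)\mapsto(TXT^\top,T^{-\top}YT^{-1})$ preserves the eigenvalues of $XY$. The large terms of a subproblem are therefore constant, or nearly so, along the orbits of this action. Hence the curvature of the objective along the orbits stays bounded from below, while the orbits bend more and more sharply near a biactive point. A rescaling argument turns this into a sign condition.

Section 2 presents the algebraic tools, the method, and the stationarity concepts. Section 3 contains the convergence results. Section 4 shows that they are sharp, and section 5 gives our conclusions.

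**Notation.** All norms are Euclidean. The adjoint of a linear map $S$ is $S^\top$. We write $g'(x)$ for a derivative and $\nabla g(x)$ for its adjoint. We set $I_G(x)=\{i\mid G_i(x)=0\}$ and abbreviate $I=I_G(x^*)$. The letter $C$ denotes positive constants that do not depend on the iteration.

## 2. Basic concepts

### 2.1. Symmetric cones

We regard $E$ as a Euclidean Jordan algebra with product $\circ$, unit $e$, inner product $\langle y,z\rangle=\operatorname{tr}(y\circ z)$, and cone of squares $K$. It is an orthogonal sum of simple algebras, which we call *blocks*. Put $\mathsf L(y)z=y\circ z$ and

$$
\mathsf P(y)=2\mathsf L(y)^2-\mathsf L(y^2),\qquad y\square z=\mathsf L(y\circ z)+\mathsf L(y)\mathsf L(z)-\mathsf L(z)\mathsf L(y).
$$

For symmetric matrices, $y\circ z=(yz+zy)/2$, $\mathsf P(y)z=yzy$, and $(y\square z)w=(yzw+wzy)/2$. Idempotents are then orthogonal projectors, and the primitive ones have rank one. In general,

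$$
(y\square z)^\top=z\square y,\quad (y\square z)w=(w\square z)y,\quad y\square e=\mathsf L(y),\quad y\square y=\mathsf L(y^2).
$$

We use the following standard facts [8, Chapters II–IV, VI, and VIII].

**(J1)** Every $y$ can be written as $\sum_i y_ic_i$ in a Jordan frame $c_1,\dots,c_m$. Its projection onto $K$ is $y_+=\sum_i\max\{y_i,0\}c_i$, and we put $y_-=y_+-y$. The *support* of $y\in K$ is the sum of the $c_i$ with $y_i>0$.

The frame gives the orthogonal Peirce decomposition $E=\bigoplus_{i\le j}E_{ij}$, and $\mathsf L(y)$ acts on $E_{ij}$ as the scalar $(y_i+y_j)/2$. We write $z_{ij}=z_{ji}$ for the components of $z$. If $z\in K$ and $z_{ii}=0$, then $z_{ij}=0$ for all $j$. For $z\in E_{ij}$ with $i\ne j$, we have $(z\square c_j)y=y_jz/2$ and $(c_j\square z)y=y_iz/2$.

**(J2)** For an idempotent $c$, the map $\mathsf P(c)$ is the orthogonal projection onto a subalgebra $E_c$. Its cone of squares is $K\cap E_c=\mathsf P(c)K$, and it is simple if $E$ is simple and $c\ne0$. If $y\in E_c$ and $z\in E_{e-c}$, then $y\square z=0$. If $y\in K$ has support $c$, then $K\cap y^\perp=K\cap E_{e-c}$.

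Write $E=E_c\oplus E_{1/2}\oplus E_{e-c}$. For $z\in E_{1/2}$, the operator $z\square c$ maps $y\in E_c$ to $z\circ y\in E_{1/2}$, maps $E_{1/2}$ into $E_{e-c}$, and vanishes on $E_{e-c}$.

**(J3)** The space $\mathfrak g=\operatorname{span}\{y\square z\mid y,z\in E\}$ is the Lie algebra of the group of linear automorphisms of $K$. Let $\mathcal G$ be the group generated by the maps $\exp S$, $S\in\mathfrak g$. It is closed under adjoints, it contains $\mathsf P(y)$ for $y\in\operatorname{int}K$, and

$$
T(y\square z)T^{-1}=(Ty)\square(T^{-\top}z)\qquad(T\in\mathcal G).
$$

If $y\in K$ has support $c$, then $\mathsf P(y)z\in K$ if and only if $\mathsf P(c)z\in K$.

**(J4)** If $p$ is a primitive idempotent, then $\mathsf P(p)y=\langle p,y\rangle p$. If $E$ is simple and $p,q$ are primitive idempotents, then $q=\mathsf P(z)p$ for some $z$ with $z^2=e$. If moreover $p\perp q$, then there is $w\in E_{p+q}$, orthogonal to $p$ and $q$, such that $p\cos^2\tau+q\sin^2\tau+w\sin\tau\cos\tau$ is a primitive idempotent for all $\tau$.

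We also need the identities

$$
2(z\square p)^2y=\bigl((\mathsf P(z)p)\square p\bigr)y+\mathsf P(z)\mathsf P(p)y,\qquad
\mathsf P(z)(p\square z)y=\bigl((\mathsf P(z)p)\square y\bigr)z . \tag{2}
$$

They are immediate in an associative algebra. They involve three variables and are linear in $y$, so they hold in every Jordan algebra by Macdonald's theorem [17].

### 2.2. Augmented Lagrangian methods

Collect the inequality constraints in $F=(-g,-h,\langle g,h\rangle,G)$. They read $-F(x)\in\mathbf K$, where $\mathbf K=K\times K\times\mathbb R_+\times\mathbb R^{n_G}_+$ is a symmetric cone with unit $\mathbf e$. For $\mu=(\mu^H,\mu^F)$, with $\mu^F=(\mu^g,\mu^h,\mu^0,\mu^G)$, the Lagrangian is

$$
L(x,\mu)=f(x)+\langle\mu^H,H(x)\rangle+\langle\mu^F,F(x)\rangle .
$$

The Powell–Hestenes–Rockafellar augmented Lagrangian is

$$
L_\rho(x,\mu)=f(x)+\frac1{2\rho}\|\hat\mu\|^2,\qquad \hat\mu=\bigl(\mu^H+\rho H(x),\ (\mu^F+\rho F(x))_+\bigr).
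$$

Given $y=\sum_i y_ic_i$, let $\mathcal J(y)$ be the operator that multiplies the Peirce space $E_{ij}$ by $((y_i)_+-(y_j)_+)/(y_i-y_j)$. When $y_i=y_j$, this factor is $1$ if $y_i\ge0$ and $0$ otherwise. The function $\pi(y)=\frac12\|y_+\|^2$ has the Lipschitz gradient $y_+$. Near every invertible $y$ it is $C^2$ with Hessian $\mathcal J(y)$ [20]. By inspection, $\mathcal J(y+\kappa\mathbf e)$ is nondecreasing in $\kappa$ and tends to $\mathcal J(y)$ as $\kappa\downarrow0$. For $\kappa\ge0$, the approximate Hessian of $L_\rho$ is

$$
\nabla^2_\kappa L_\rho(x,\mu)=\nabla^2_{xx}L(x,\hat\mu)+\rho\nabla H(x)H'(x)+\rho\nabla F(x)\,\mathcal J\bigl(\mu^F+\rho F(x)+\kappa\mathbf e\bigr)F'(x).
$$

**Algorithm 1** (second order augmented Lagrangian method).
Let $B\subset\mathbb R^{n_H}\times\mathbf K$ be a bounded set containing $0$. Let $\omega>1$, $0<\tau<1$, $\rho_1>0$, and $\mu^1\in B$. Let $\varepsilon_k,\kappa_k\ge0$ tend to zero. Set $k\leftarrow1$.

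*Step 1.* Find $x^k$ such that $\|\nabla_xL_{\rho_k}(x^k,\mu^k)\|\le\varepsilon_k$ and all eigenvalues of $\nabla^2_{\kappa_k}L_{\rho_k}(x^k,\mu^k)$ are at least $-\varepsilon_k$.

*Step 2.* Put $V^k=(\hat\mu^k-\mu^k)/\rho_k$. If $k>1$ and $\|V^k\|\le\tau\|V^{k-1}\|$, choose $\rho_{k+1}\ge\rho_k$. Otherwise choose $\rho_{k+1}\ge\omega\rho_k$.

*Step 3.* Choose $\mu^{k+1}\in B$, set $k\leftarrow k+1$, and return to Step 1.

For $K=\mathbb R^m_+$ this is the outer iteration of the method in [1, 4], without a separate box and with $\varepsilon_k^{\rm fun}=\kappa_k/\sqrt{\rho_k}$.

*Remark 1.* Every local minimizer of $L_{\rho_k}(\cdot,\mu^k)$ is acceptable in Step 1. Indeed, $\mathcal J(y')\preceq\mathcal J(y'+\kappa\mathbf e)$, and for small $\kappa>0$ the right side tends to $\mathcal J(y+\kappa\mathbf e)$ as $y'\to y$. Hence

$$
\pi(y+z)\le\pi(y)+\langle y_+,z\rangle+\tfrac12\langle z,\mathcal J(y)z\rangle+o(\|z\|^2).
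$$

It follows that $\nabla^2_\kappa L_\rho\succeq\nabla^2_0L_\rho\succeq0$ at a local minimizer.

### 2.3. Stationarity concepts and constraint qualification

Let $\mathcal C=\{(u,v)\in K\times K\mid\langle u,v\rangle=0\}$. For $(u,v)\in\mathcal C$, let $c_\alpha$ and $c_\gamma$ be the supports of $u$ and $v$. The *biactive* idempotent is $c_\beta=e-c_\alpha-c_\gamma$. We write $E_\beta=E_{c_\beta}$ and $y_\beta=\mathsf P(c_\beta)y$. Define

$$
\Gamma(w,p,r)=\bigl(\exp(\mathsf L(w))(u+p),\ \exp(-\mathsf L(w))(v+r)\bigr),\qquad w\in E_\beta^\perp,\quad p,r\in E_\beta .
$$

**Lemma 2.1.** *Near the origin, $\Gamma$ is an embedding, and it maps the triples with $(p,r)\in\mathcal C$ onto a neighborhood of $(u,v)$ in $\mathcal C$. The tangent cone to $\mathcal C$ at $(u,v)$ is $\mathcal T+(\mathcal C\cap E_\beta^2)$, where*

$$
\mathcal T=\{(w\circ u,-w\circ v)\mid w\in E_\beta^\perp\}=\{(Su,-S^\top v)\mid S\in\mathfrak g\}.
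$$

*Proof.* We have $\Gamma'(0)(w,p,r)=(w\circ u+p,-w\circ v+r)$. By (J1), $w\circ u$ and $w\circ v$ lie in $E_\beta^\perp$, and $\mathsf L(u+v)$ is invertible on that space. So $\Gamma'(0)$ is injective.

By (J3), $\Gamma(w,y_+,y_-)\in\mathcal C$ for $y\in E_\beta$. The difference of its two components is

$$
u-v+\mathsf L(u+v)w+y+R(w,y),
$$

where the Lipschitz constant of $R$ tends to zero near the origin. This difference is therefore a local homeomorphism in $(w,y)$. Taking the difference of the components is also a homeomorphism from $\mathcal C$ onto $E$. This proves the first assertion, and it gives the tangent cone with the first expression for $\mathcal T$.

For $S\in\mathfrak g$, the curve $(\exp(tS)u,\exp(-tS^\top)v)$ lies in $\mathcal C$. Both $(Su,-S^\top v)$ and its negative are thus tangent, which forces their $E_\beta$-components to vanish. This gives the second expression. ∎

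For any $u,v\in K$, complementary or not, we call $(a,b)\in E^2$ *balanced at* $(u,v)$ if

$$
\langle a,Su\rangle=\langle b,S^\top v\rangle\qquad\forall S\in\mathfrak g. \tag{3}
$$

For matrices this means $au=vb$, and for $\mathbb R^m_+$ it means $a_iu_i=b_iv_i$ for all $i$.

**Definition 2.2.** Let $(a,b)$ be balanced at $(u,v)\in\mathcal C$.

- It is an *S-pair* if $a_\beta,b_\beta\in K$.
- It is an *M-pair* if it is a limit of S-pairs at points of $\mathcal C$ that tend to $(u,v)$.
- It is an *O-pair* if, in each block of $E$ separately,

$$
\bigl(a_\beta\in K\text{ and }\mathsf P(a_\beta)b_\beta\in K\bigr)\quad\text{or}\quad\bigl(b_\beta\in K\text{ and }\mathsf P(b_\beta)a_\beta\in K\bigr).
$$

By Lemma 2.1, S-pairs and M-pairs are the negatives of the regular and limiting normals to $\mathcal C$, in agreement with [7, 23].

For $\lambda=(a,b,\nu^H,\nu^G)$, the *MPCC-Lagrangian* is

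$$
\mathcal L(x,\lambda)=f(x)-\langle a,g(x)\rangle-\langle b,h(x)\rangle+\langle\nu^H,H(x)\rangle+\langle\nu^G,G(x)\rangle .
$$

For a feasible $x$, let $\Lambda(x)$ be the subspace of those $\lambda$ for which $(a,b)$ is balanced at $(g(x),h(x))$ and $\nu_i^G=0$ for $i\notin I_G(x)$.

**Definition 2.3.** A feasible $x^*$ is *W-stationary* if $\nabla_x\mathcal L(x^*,\lambda)=0$ for some $\lambda\in\Lambda(x^*)$ with $\nu^G\ge0$. It is *S-*, *O-*, or *M-stationary* if $\lambda$ can be chosen so that $(a,b)$ is, respectively, an S-, O-, or M-pair.

**Definition 2.4.** A feasible $x^*$ satisfies *MPCC-LICQ* if $\lambda=0$ is the only element of $\Lambda(x^*)$ with

$$
\nabla g(x^*)a+\nabla h(x^*)b=\nabla H(x^*)\nu^H+\nabla G(x^*)\nu^G .
$$

For $K=\mathbb R^m_+$ this is the usual condition; for semidefinite cones see [7, 10]. Write $u^*=g(x^*)$ and $v^*=h(x^*)$. By duality, MPCC-LICQ says that the linear map

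$$
A_{x,u,v}(d,S)=\bigl(g'(x)d-Su,\ h'(x)d+S^\top v,\ H'(x)d,\ G_I'(x)d\bigr),\qquad (d,S)\in\mathbb R^n\times\mathfrak g,
$$

is onto when $(x,u,v)=(x^*,u^*,v^*)$.

*Remark 2 (local coordinates).* Let $\Gamma$ be built at $(u^*,v^*)$. Nearby points of $E^2$ can be written uniquely as $\Gamma(w,p,r)+z$, with $z$ orthogonal to the range of $\Gamma'(0)$. Composing with $(g,h)$ makes $p,r,z$ functions of $x$. MPCC-LICQ says that $(p,r,z,H,G_I)$ is a submersion at $x^*$, so it is part of a $C^2$ coordinate system. In these coordinates the feasible set is given by

$$
(p,r)\in\mathcal C,\qquad z=0,\qquad H=0,\qquad G_I\le0 .
$$

At a W-stationary point, (3) gives

$$
df=\langle a_\beta,dp\rangle+\langle b_\beta,dr\rangle+\langle(a,b),dz\rangle-\langle\nu^H,dH\rangle-\langle\nu_I^G,dG_I\rangle. \tag{4}
$$

**Lemma 2.5.** *Let $x^*$ be O-stationary and satisfy MPCC-LICQ. There is a $C^2$ function $\hat f$ with $\nabla\hat f(x^*)=\nabla f(x^*)$ such that $x^*$ is the limit of a (possibly constant) sequence of strict local minimizers of $\hat f$ on the feasible set.*

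*Proof.* Let $p^{(l)}$ and $r^{(l)}$ be the components of $p$ and $r$ in the $l$th block. Near $x^*$, set

$$
\tilde f=\langle a_\beta,p\rangle+\langle b_\beta,r\rangle+\sum_l\operatorname{tr}p^{(l)}\operatorname{tr}r^{(l)}+\langle(a,b),z\rangle-\langle\nu^H,H\rangle-\langle\nu_I^G,G_I\rangle ,
$$

and extend $\tilde f$ to $\mathbb R^n$ with a cutoff. By (4), $\nabla\tilde f(x^*)=\nabla f(x^*)$.

Consider a block in which the first alternative of Definition 2.2 holds, and omit its index. Let $c$ be the support of $a_\beta$, and put $p_0=c_\beta-c$ and $r_0=0$. By (J3), $\mathsf P(c)b_\beta\in K$. We claim that, for each $t>0$,

$$
\langle a_\beta,p\rangle+\langle b_\beta,r\rangle+\operatorname{tr}p\operatorname{tr}r\ge0
$$

for all complementary $p,r\in E_\beta$ near $(tp_0,r_0)$, with equality at that point.

If $p_0=0$, then $b_\beta\in K$ and the claim is clear. Otherwise $\operatorname{tr}p\ge t/2$ nearby. As $p\to tp_0$, every limit of $r/\operatorname{tr}r$ is orthogonal to $p_0$ and so lies in $K\cap E_c$. Hence $\langle b_\beta,r\rangle\ge-o(1)\operatorname{tr}r$, and the claim follows. In the remaining blocks, exchange the roles of $p$ and $r$.

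For small $t>0$, let $x_t$ be the point with $(p,r)=(tp_0,tr_0)$ whose other coordinates are those of $x^*$. By the claim, it is a local minimizer of $\tilde f$ on the feasible set. Take a smooth $\zeta\ge0$ whose zero set is the closed set formed by $x^*$ and the points $x_{1/j}$, $j$ large. Then $\hat f=\tilde f+\zeta$ has the required properties. ∎

**Proposition 2.6.** *Every S-pair is an O-pair, and every O-pair is an M-pair. An O-pair with $a_\beta$ and $b_\beta$ invertible in $E_\beta$ is an S-pair. If $c_\beta$ has rank at least two in some block, then some M-pair is not an O-pair.*

*Proof.* The assertions about S-pairs follow from (J2) and (J3).

Let $(a,b)$ be an O-pair. Apply Lemma 2.5 to the minimization over $\mathcal C$ of the linear function with gradient $(a,b)$. By Lemma 2.1, the gradient of $\hat f$ at a local minimizer is an S-pair. Hence $(a,b)$ is an M-pair.

Finally, let $c_1,c_2\in E_\beta$ be orthogonal primitive idempotents in one block. Then $(-c_2,-c_1)$ is an S-pair at $(u+tc_1,v+tc_2)$ for all $t>0$, because both sides of (3) and both biactive parts vanish there. It is not an O-pair at $(u,v)$. ∎

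## 3. Convergence results

### 3.1. A sequential condition along orbits

For $u,v\in K$, we call $(a,b)$ *admissible at* $(u,v)$ if it is balanced and

$$
\langle a,p\rangle\ge0\quad\forall p\in K\cap v^\perp,\qquad\langle b,r\rangle\ge0\quad\forall r\in K\cap u^\perp. \tag{5}
$$

The second derivative of the linear function with gradient $(a,b)$ along the curve $(\exp(tS)u,\exp(-tS^\top)v)$ is the quadratic form

$$
\Phi(S)=\langle a,S^2u\rangle+\langle b,(S^\top)^2v\rangle,\qquad S\in\mathfrak g .
$$

**Definition 3.1.** A feasible $x^*$ satisfies the *approximate second order orbit stationarity* condition (AOS2) if there are $x^k\to x^*$, $(u^k,v^k)\to(u^*,v^*)$ in $K\times K$, $\lambda^k=(a^k,b^k,\nu^{H,k},\nu^{G,k})$, and $\delta_k\to0$ such that:

- (A1) $\nabla_x\mathcal L(x^k,\lambda^k)\to0$, $\nu^{G,k}\ge0$, and $\nu_i^{G,k}=0$ for $i\notin I$;
- (A2) $(a^k,b^k)$ is admissible at $(u^k,v^k)$;
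- (A3) $d^\top\nabla^2_{xx}\mathcal L(x^k,\lambda^k)d+\Phi_k(S)\ge-\delta_k\|d\|^2$ for all $(d,S)\in\ker A_k$.

Here $A_k=A_{x^k,u^k,v^k}$, and $\Phi_k$ is built from $(u^k,v^k,a^k,b^k)$.

The pairs $(u^k,v^k)$ need not be complementary. The condition is in the spirit of the AKKT2 condition of [2], but it tests curvature only along orbits.

**Theorem 3.2.** *If $x^*$ satisfies AOS2 and MPCC-LICQ, then it is O-stationary. Its unique multiplier $\lambda$ also satisfies*

$$
d^\top\nabla^2_{xx}\mathcal L(x^*,\lambda)d+\Phi(S)\ge0\qquad\forall(d,S)\in\ker A_{x^*,u^*,v^*}. \tag{6}
$$

The proof needs four lemmas. For $T\in\mathcal G$, consider the substitution

$$
(u,v,a,b,S)\mapsto(Tu,\ T^{-\top}v,\ T^{-\top}a,\ Tb,\ TST^{-1}). \tag{7}
$$

It preserves (3), (5), the value $\Phi(S)$, membership in $K$, and the characteristic polynomial of $b\square a$.

We say that $(u,v)$ is in *normal form* if $u=\sum s_ic_i$ and $v=\sum t_ic_i$ in a common frame, and every index belongs to one of the sets

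$$
\alpha=\{i\mid (s_i,t_i)=(1,0)\},\quad\beta=\{i\mid (s_i,t_i)=(0,0)\},\quad\gamma=\{i\mid (s_i,t_i)=(0,1)\},\quad J=\{i\mid s_i=t_i>0\}.
$$

The corresponding sums of the $c_i$ are denoted by $c_\alpha,c_\beta,c_\gamma,c_J$. This agrees with the earlier notation when $J=\emptyset$. A double subscript such as $\alpha\gamma$ indicates an element of the sum of the $E_{ij}$ with $i\in\alpha$ and $j\in\gamma$.

**Lemma 3.3.** *Every pair in $K\times K$ can be brought to normal form by (7). If $(a,b)$ is balanced at a pair in normal form, then the frame can be chosen so that*

$$
a=\sum_{i\in J}y_ic_i+y_{\alpha\gamma}+a_\beta+a_{\beta\gamma}+a_{\gamma\gamma},\qquad
b=\sum_{i\in J}y_ic_i+y_{\alpha\gamma}+b_\beta+b_{\alpha\beta}+b_{\alpha\alpha}, \tag{8}
$$

*with the same scalars $y_i$ and the same element $y_{\alpha\gamma}$ in both expressions.*

*Proof.* A suitable $\mathsf P(y)$ maps $u$ to its support, so assume that $u=c$ is an idempotent. Choose a frame with $c=c_1+\dots+c_l$ and $\mathsf P(c)v=\sum_{i\le l}t_ic_i$. Put

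$$
z=-\sum_{i\le l,\ t_i>0}\ \sum_{j>l}v_{ij}/t_i,\qquad N=2\,z\square c .
$$

By (J1), $v_{ij}=0$ whenever $i\le l$ and $t_i=0$. By (J2), it follows that $\exp(N)v\in E_c\oplus E_{e-c}$ and $N^\top c=0$. Thus $T=\exp(-N^\top)$ puts both elements in a common frame. A diagonal scaling $\mathsf P(y)$ then gives the normal form.

Now apply (3) with $S=z\square c_j$ for $z\in E_{ij}$, and with $S=\mathsf L(c_i)$. By (J1),

$$
s_ja_{ij}=t_ib_{ij}\quad\text{and}\quad s_ia_{ij}=t_jb_{ij}\qquad\text{for all }i,j .
$$

If $s_it_i\ne s_jt_j$, these equations force $a_{ij}=b_{ij}=0$. This covers the case $i\in J$, $j\notin J$, and the case $i,j\in J$ with $s_i\neq s_j$. If $i,j\in J$ and $s_i=s_j$, they give $a_{ij}=b_{ij}$. This common part can be diagonalized inside each eigenspace of $u$ without changing $u$ or $v$.

For indices outside $J$, the equations give $a_{\alpha\alpha}=a_{\alpha\beta}=0$, $b_{\gamma\gamma}=b_{\beta\gamma}=0$, and $a_{\alpha\gamma}=b_{\alpha\gamma}$. ∎

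The next lemma contains the first order information.

**Lemma 3.4.** *Let $(a,b)$ be balanced at a pair in normal form, and let $a_\beta\in K$. Then the spectrum of $b\square a$ lies in $[0,\infty)$ if and only if $\mathsf P(a_\beta)b_\beta\in K$. Consequently, this spectrum lies in $[0,\infty)$ whenever $(a,b)$ is admissible at some point of $K\times K$.*

*Proof.* Apply (7) with $T=\exp(-t\mathsf L(c_\alpha-c_\gamma))$ and let $t\to\infty$. By (8), the pair $(a,b)$ tends to $(y+a_\beta,y+b_\beta)$, where

$$
y=\sum_{i\in J}y_ic_i+y_{\alpha\gamma}\in E_{e-c_\beta}.
$$

So $b\square a$ has the same characteristic polynomial as $(y+b_\beta)\square(y+a_\beta)$.

For $\epsilon>0$, let $w=(a_\beta+\epsilon c_\beta)^{1/2}$. Conjugation by $\mathsf P(e-c_\beta+w)$ turns $(y+b_\beta)\square(y+a_\beta+\epsilon c_\beta)$ into

$$
(y+\mathsf P(w)b_\beta)\square(y+c_\beta)=\mathsf L\bigl(y^2+\mathsf P(w)b_\beta\bigr),
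$$

where we used (J2). Letting $\epsilon\downarrow0$, we see that $b\square a$ has the spectrum of $\mathsf L(y^2+\mathsf P(a_\beta^{1/2})b_\beta)$. This spectrum is nonnegative exactly when $\mathsf P(a_\beta^{1/2})b_\beta\in K$. By (J3), the latter is equivalent to $\mathsf P(a_\beta)b_\beta\in K$.

For the last assertion, pass to normal form. There (5) gives $a_\beta,b_\beta\in K$. ∎

We turn to the second order information. Let $p$ be a primitive idempotent and $q=\mathsf P(z)p$. The first identity in (2), its adjoint, and (J4) give

$$
2\Phi(z\square p)=\langle a,q\rangle\langle u,p\rangle+\langle b,p\rangle\langle v,q\rangle+\langle a,(q\square p)u\rangle+\langle b,(p\square q)v\rangle. \tag{9}
$$

In a simple algebra, every pair of primitive idempotents $p,q$ arises in this way.

**Lemma 3.5.** *Let $E$ be simple, and let $u,v\in K$ not both be zero. If $(a,b)$ is balanced at $(u,v)$ and $\Phi\ge0$ on $\mathfrak g$, then $a\in K$ or $b\in K$.*

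*Proof.* We may assume the normal form and (8). For $i\in J$ we have $0\le\Phi(\mathsf L(c_i))=2s_iy_i$, so $y_i\ge0$.

Suppose that neither $a$ nor $b$ lies in $K$. By (8), the algebra $E'=E_{e-c_J}$ then contains primitive idempotents $p,q$ with

$$
\langle b,p\rangle<0,\qquad\langle a,q\rangle<0 .
$$

If $\alpha\cup\gamma=\emptyset$, there is some $i\in J$. Use (9) with $c_i$ in place of $p$. Since $q\square c_i=0$ and $\langle v,q\rangle=0$, we obtain $s_i\langle a,q\rangle\ge0$, a contradiction.

Otherwise we may assume, by symmetry, that $\alpha\ne\emptyset$. If $\langle u,p\rangle=0$, use (J4) to move $p$ slightly towards some $c_i$ with $i\in\alpha$. We can therefore suppose that $\langle u,p\rangle>0$.

Let $S_0=\mathsf L(e-c_J)$ and $S=q\square p$. The operator $S_0$ is the identity on $E'$. The operators $S_0$, $S$, and $S^\top$ preserve $E'$ and vanish on $E_{c_J}$. By (8), $\Phi(S_0)=\langle a,c_\alpha\rangle+\langle b,c_\gamma\rangle=0$. Hence, for all real $t$,

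$$
0\le\Phi(S_0+tS)=2t\bigl(\langle a,Su\rangle+\langle b,S^\top v\rangle\bigr)+t^2\Phi(S).
$$

The coefficient of $t$ must vanish, so the last two terms of (9) sum to zero. The first term of (9) is negative and the second is nonpositive. This contradicts $\Phi\ge0$. ∎

**Lemma 3.6.** *Let $(u^k,v^k)\in K\times K$ tend to $(u,v)\in\mathcal C$. Let $(a^k,b^k)$ be admissible at $(u^k,v^k)$ and tend to $(a,b)$. Suppose that*

$$
\Phi_k(S)\ge-C\bigl(\|Su^k\|+\|S^\top v^k\|\bigr)^2\qquad\forall S\in\mathfrak g. \tag{10}
$$

*Then $(a,b)$ is an O-pair at $(u,v)$.*

*Proof.* All hypotheses pass to each block, so let $E$ be simple. The limit $(a,b)$ is balanced, and we may assume that $c_\beta\ne0$.

By Lemma 3.4 and continuity, $b\square a$ has nonnegative spectrum, and so does its adjoint $a\square b$. A diagonal scaling that fixes $E_\beta$ brings $(u,v)$ to normal form. By Lemma 3.4 and symmetry, it remains only to prove that

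$$
a_\beta\in K\quad\text{or}\quad b_\beta\in K. \tag{11}
$$

Split the spectral decomposition of $u^k$ as $u^k=\bar u^k+\check u^k$, where $\check u^k$ collects the eigenvalues that tend to zero. The support $c_\alpha^k$ of $\bar u^k$ tends to $c_\alpha$. Define $\bar v^k$, $\check v^k$, and $c_\gamma^k\to c_\gamma$ in the same way. Put $\theta_k=\|\check u^k\|+\|\check v^k\|$.

If $\theta_k=0$ infinitely often, then (5) gives $\mathsf P(e-c_\gamma^k)a^k\in K$ for those $k$. Passing to the limit yields $a_\beta\in K$.

Otherwise, along a subsequence,

$$
(\check u^k,\check v^k)/\theta_k\to(\hat u,\hat v)\ne0,\qquad\hat u\in K\cap E_{e-c_\alpha},\quad\hat v\in K\cap E_{e-c_\gamma}.
$$

Call $S\in\mathfrak g$ *attainable* if it is a subsequential limit of operators $S_k\in\mathfrak g$ with $S_k\bar u^k=0$ and $S_k^\top\bar v^k=0$. For such $S_k$, only $\check u^k$ and $\check v^k$ enter (3) and (10), and the right side of (10) is $O(\theta_k^2)$. Dividing by $\theta_k$, we obtain

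$$
\langle a,S\hat u\rangle=\langle b,S^\top\hat v\rangle,\qquad\langle a,S^2\hat u\rangle+\langle b,(S^\top)^2\hat v\rangle\ge0 \tag{12}
$$

for every attainable $S$. We distinguish three cases.

*Case 1: $\langle\hat u,c_\gamma\rangle>0$.* Choose a primitive idempotent $p\in E_{c_\gamma}$ with $\langle\hat u,p\rangle>0$. Let $q\in E_\beta$ be any primitive idempotent. Let $p_k$ and $q_k$ be the spectral idempotents for the largest eigenvalues of $\mathsf P(e-c_\alpha^k)p$ and $\mathsf P(e-c_\gamma^k)q$. For large $k$ they are primitive and satisfy $p_k\perp\bar u^k$ and $q_k\perp\bar v^k$. They converge to $p$ and $q$.

By (J4), $q_k=\mathsf P(z_k)p_k$ with $z_k^2=e$. Put $S_k=z_k\square p_k$. By (J2) and the second identity in (2),

$$
S_k\bar u^k=(\bar u^k\square p_k)z_k=0,\qquad\mathsf P(z_k)S_k^\top\bar v^k=(q_k\square\bar v^k)z_k=0 .
$$

Since $\mathsf P(z_k)$ is invertible and $\{z_k\}$ is bounded, some $z\square p$ with $\mathsf P(z)p=q$ is attainable.

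Apply (9) with $(\hat u,\hat v)$ in place of $(u,v)$. We have $q\square p=0$, and $\langle b,p\rangle=0$ because $b_{\gamma\gamma}=0$. Thus (12) gives $\langle a,q\rangle\langle\hat u,p\rangle\ge0$. As $q$ was arbitrary, $a_\beta\in K$.

*Case 2: $\langle\hat v,c_\alpha\rangle>0$.* By symmetry, $b_\beta\in K$.

*Case 3: both inner products vanish.* Then $\hat u,\hat v\in E_\beta$. Let $S=\sum_jy_j\square z_j$ with $y_j,z_j\in E_\beta$. By (J2), the operators

$$
S_k=\sum_j\bigl(\mathsf P(e-c_\gamma^k)y_j\bigr)\square\bigl(\mathsf P(e-c_\alpha^k)z_j\bigr)
$$

show that $S$ is attainable. So (12) says that $(\hat u,\hat v,a_\beta,b_\beta)$ satisfies the hypotheses of Lemma 3.5 in the simple algebra $E_\beta$. This gives (11). ∎

*Proof of Theorem 3.2.* If $\{\lambda^k\}$ were unbounded, a limit of $\lambda^k/\|\lambda^k\|$ would be a nonzero element of $\Lambda(x^*)$ that violates MPCC-LICQ. So we may assume that $\lambda^k\to\lambda$. Then $x^*$ is W-stationary, and its multiplier is unique by MPCC-LICQ. For large $k$, the maps $A_k$ have uniformly bounded right inverses.

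We verify (10). Fix $S\in\mathfrak g$ and put $\Delta=\|Su^k\|+\|S^\top v^k\|$. Choose $(d,R)$ with

$$
A_k(d,R)=(Su^k,-S^\top v^k,0,0),\qquad\|d\|+\|R\|\le C\Delta .
$$

Then $(d,S+R)\in\ker A_k$, and (A3) gives $\Phi_k(S+R)\ge-C\Delta^2$.

Applying (3) to $SR-RS\in\mathfrak g$ yields

$$
\langle a^k,SRu^k\rangle+\langle b^k,S^\top R^\top v^k\rangle=\langle a^k,RSu^k\rangle+\langle b^k,R^\top S^\top v^k\rangle .
$$

Therefore

$$
\Phi_k(S+R)-\Phi_k(S)=2\langle a^k,R(Su^k)\rangle+2\langle b^k,R^\top(S^\top v^k)\rangle+\Phi_k(R).
$$

The right side is at most $C\Delta^2$ in absolute value, regardless of the size of $S$. This proves (10), and Lemma 3.6 shows that $x^*$ is O-stationary.

Finally, every element of $\ker A_{x^*,u^*,v^*}$ is a limit of elements of $\ker A_k$. Thus (6) follows from (A3). ∎

### 3.2. The second order augmented Lagrangian method

Algorithm 1 also penalizes the cone constraints, so its subproblems are not invariant under $\mathcal G$. We show that the resulting errors vanish in the limit.

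**Theorem 3.7.** *Let $x^*$ be a feasible accumulation point of a sequence generated by Algorithm 1, and suppose that MPCC-LICQ holds at $x^*$. Then $x^*$ is O-stationary and satisfies (6). If, in addition, $a_\beta$ and $b_\beta$ are invertible in $E_\beta$, then $x^*$ is S-stationary.*

*Proof.* By Theorem 3.2 and Proposition 2.6, it suffices to verify AOS2. We work along a subsequence with $x^k\to x^*$, and we omit the index $k$ and the argument $x^k$.

By Step 2, either $\rho\to\infty$, or $\rho$ is bounded and $\hat\mu-\mu\to0$. Replacing $\mu^F$ by $\mu^F+\kappa\mathbf e$ changes $\hat\mu$ by $O(\kappa)$ and preserves this alternative. After enlarging $\varepsilon_k$, we may therefore assume that $\kappa=0$. In both cases, $\mu_i^G+\rho G_i<0$ for $i\notin I$ and large $k$.

Write $\hat\mu=(\nu^H,\xi,\eta,\lambda^0,\nu^G)$, and define

$$
u=g+\frac{\xi-\mu^g}\rho,\qquad v=h+\frac{\eta-\mu^h}\rho,\qquad a=\xi-\lambda^0v,\qquad b=\eta-\lambda^0u .
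$$

Then $\mu^g-\rho g=\xi-\rho u$ is the decomposition into positive and negative parts. So $(u,\xi)\in\mathcal C$, and likewise $(v,\eta)\in\mathcal C$. The quantity $\Delta=\|u-g\|+\|v-h\|$ tends to zero in both cases.

The nonnegative function $\langle\xi,\exp(tS)u\rangle$ vanishes at $t=0$, so $\langle\xi,Su\rangle=0$ for all $S\in\mathfrak g$. The same holds for $(\eta,v)$. It follows that $(a,b)$ is admissible at $(u,v)$, which is (A2). With $\lambda=(a,b,\nu^H,\nu^G)$, we also have

$$
\nabla_x\mathcal L(x,\lambda)=\nabla_xL_\rho(x,\mu)+O(\lambda^0\Delta). \tag{13}
$$

We claim that

$$
\lambda^0\Delta\to0\qquad\text{and}\qquad\rho\Delta^2\to0. \tag{14}
$$

This is clear if $\rho$ is bounded, so let $\rho\to\infty$. Put $N=1+\|\lambda\|$. Feasibility of $x^*$ gives $\hat\mu/\rho\to0$, and hence $N/\rho\to0$. From the definitions, $\rho\Delta\le C(N+\lambda^0)$. Moreover,

$$
(\lambda^0)^2\langle u,v\rangle=\langle a,b\rangle-\langle\xi,\eta\rangle\le N^2 .
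$$

If $\lambda^0>0$, then

$$
\begin{aligned}
\lambda^0=\mu^0+\rho\langle g,h\rangle
&=\mu^0+\rho\langle u,v\rangle+\langle u,\mu^h-\eta\rangle+\langle v,\mu^g-\xi\rangle+\rho\langle u-g,v-h\rangle\\
&\le C+\frac{\rho N^2}{(\lambda^0)^2}+C\Delta(N+\lambda^0).
\end{aligned}
$$

Since $\Delta\to0$, this implies $\lambda^0\le C\bigl(N+(\rho N^2)^{1/3}\bigr)$. Consequently,

$$
\lambda^0\Delta+\rho\Delta^2\le C\frac{(N+\lambda^0)^2}\rho\le CN\left(\frac N\rho+\Bigl(\frac N\rho\Bigr)^{1/3}\right)=o(N).
$$

By (13), $\nabla_x\mathcal L(x,\lambda)=o(N)$. If $N$ were unbounded, a limit of $\lambda/N$ would violate MPCC-LICQ. So $N$ is bounded, and (14) holds. Together with (13), this gives (A1).

It remains to prove (A3). We first show that, for $y=\xi-\rho u$ with $(u,\xi)\in\mathcal C$,

$$
\rho\langle Su,\mathcal J(y)Su\rangle\le\langle\xi,S^2u\rangle\qquad\forall S\in\mathfrak g. \tag{15}
$$

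Since $\pi(y')=\min_{p\in K}\frac12\|y'+p\|^2$, the choice $p=\rho\exp(tS)u$ gives

$$
\pi(y-t\rho Su)\le\tfrac12\bigl\|\xi+\tfrac12\rho t^2S^2u+O(t^3)\bigr\|^2=\pi(y)+\tfrac12\rho t^2\langle\xi,S^2u\rangle+O(t^3).
$$

For invertible $y$, comparison with the Taylor expansion of $\pi$ proves (15). For general $y$, apply this to $y+\epsilon e$ and let $\epsilon\downarrow0$.

Now let $(d,S)\in\ker A_k$, so that $g'd=Su$ and $h'd=-S^\top v$. The terms of $d^\top\nabla_0^2L_\rho\,d$ that contain $H'd$ or $G'd$ vanish. By (15) and its analogue for $(v,\eta)$,

$$
\begin{aligned}
d^\top\nabla_0^2L_\rho\,d\le{}&d^\top\nabla^2_{xx}\mathcal L(x,\lambda)d+C\lambda^0\Delta\|d\|^2\\
&+\langle\xi,S^2u\rangle+\langle\eta,(S^\top)^2v\rangle-2\lambda^0\langle Su,S^\top v\rangle\\
&+\rho\bigl(\langle g'd,h\rangle+\langle g,h'd\rangle\bigr)^2 .
\end{aligned}
$$

The middle line equals $\Phi_k(S)$. Since $\langle g'd,v\rangle+\langle u,h'd\rangle=0$, the last line is at most $C\rho\Delta^2\|d\|^2$. Step 1 and (14) now give (A3). ∎

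**Corollary 3.8.** *Let the data be of class $C^\infty$. For almost every constant shift of $(g,h,H,G)$, and then for almost every linear perturbation of $f$, every feasible accumulation point of Algorithm 1 applied to the perturbed problem is a strict local minimizer.*

*Proof.* By Lemma 2.1, the pairs in $\mathcal C$ with prescribed ranks form a manifold with tangent space $\mathcal T$. Prescribing also the active set of $G$ divides $\mathcal C\times\{0\}\times\mathbb R_-^{n_G}$ into finitely many manifolds. MPCC-LICQ is transversality to them, so by Sard's theorem it holds at every feasible point for almost every shift. Fix such a shift. The feasible set is then a finite union of manifolds $X$.

For each $X$, the pairs $(x,\lambda)$ with $x\in X$ and $\lambda\in\Lambda(x)$ form a manifold of dimension $n$. Consider those for which $a_\beta$ or $b_\beta$ is singular, or an active $\nu_i^G$ vanishes. They form a null set, because they meet each $\Lambda(x)$ in a proper algebraic subset. Their image under $\nabla_x\mathcal L$ is therefore null in $\mathbb R^n$. So, for almost every linear perturbation, no W-stationary point has such a multiplier. For almost every linear perturbation, the objective is also a Morse function on each $X$.

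For such data, Theorem 3.7 shows that $a_\beta$ and $b_\beta$ lie in the relative interior of $K\cap E_\beta$, and that $\nu_I^G>0$. The form in (6) is the Hessian of the objective on $X$, so this Hessian is positive definite. By Remark 2 and (4), leaving $X$ within the feasible set raises the objective by at least a positive multiple of $\|p\|+\|r\|+\|G_I\|$. Hence $x^*$ is a strict local minimizer. ∎

### 3.3. Other second order methods

For $u,v\in K$, let $\sigma(u,v)$ list the ordered eigenvalues of $\mathsf P(u^{1/2})v$, block by block. These are the eigenvalues of $uv$ for matrices and the products $u_iv_i$ for $\mathbb R^m_+$. Complementarity means $\sigma(u,v)=0$. Let $\Sigma(u,v)\subset K\times K$ be the closed level set of $\sigma$ through $(u,v)$. It contains the curves

$$
(\exp(tS)u,\exp(-tS^\top)v)\ \ (t\in\mathbb R),\qquad(u+tp,v)\ \text{ and }\ (u,v+tr)\ \ (t\ge0), \tag{16}
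$$

where $S\in\mathfrak g$, $p\in K\cap v^\perp$, and $r\in K\cap u^\perp$.

To see this, note that $u\square v$ has the spectrum of $\mathsf L(\mathsf P(u^{1/2})v)$, by (J3) and continuity. This spectrum contains the entries of $\sigma$. By (J2) and (J3), it is constant along each curve in (16). So $\sigma$ is continuous and takes finitely many values along the curve, and is therefore constant.

Many methods solve subproblems of the form

$$
\min\ f(x)+\varphi_k\bigl(\sigma(g(x),h(x))\bigr)\quad\text{s.t.}\quad H(x)=0,\ \ G(x)\le0,\ \ g(x),h(x)\in K. \tag{17}
$$

The table lists four examples, with parameters $\rho,t>0$. Its last column gives the term $\psi$ that each method contributes to the Lagrangian of its subproblem; $\lambda^0$ and $y$ are multipliers.

| Method | $\varphi(\sigma)$ | $\psi(u,v)$ |
|---|---|---|
| Penalty [11, 21] | $\rho\sum\sigma_i$ | $\rho\langle u,v\rangle$ |
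| Relaxation [19] (also blockwise) | indicator of $\sum\sigma_i\le t$ | $\lambda^0\langle u,v\rangle$ |
| Smoothing [9, 22] | indicator of $\sigma=(t,\dots,t)$ | $\langle y,u\circ v-te\rangle$ |
| Interior penalty [15] | $\sum(\rho\sigma_i-t\log\sigma_i)$ | $\rho\langle u,v\rangle-t\log(\det u\det v)$ |

In each case, $\psi$ is constant on the level set of $\sigma$ through any feasible point of the subproblem.

**Theorem 3.9.** *Let $x^k\to x^*$, where $x^*$ is feasible for (SCMPCC). Suppose that one of the following holds.*

*(i) Each $x^k$ is a local minimizer of (17) with finite value, for an arbitrary function $\varphi_k$ with values in $\mathbb R\cup\{+\infty\}$.*

*(ii) The points $u^k=g(x^k)$ and $v^k=h(x^k)$ lie in $K$. There are functions $\psi_k$ that, near $(u^k,v^k)$, are $C^2$ and constant on $\Sigma(u^k,v^k)$. There are $\xi^k\in K\cap(u^k)^\perp$, $\eta^k\in K\cap(v^k)^\perp$, multipliers $\nu^k$ with the sign and support conditions in (A1), and $\delta_k\to0$, such that*

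$$
\ell_k=\mathcal L(\cdot,\xi^k,\eta^k,\nu^k)+\psi_k(g,h)
$$

*satisfies $\nabla\ell_k(x^k)\to0$ and*

$$
d^\top\nabla^2\ell_k(x^k)d+\langle\xi^k,S^2u^k\rangle+\langle\eta^k,(S^\top)^2v^k\rangle\ge-\delta_k\|d\|^2\qquad\forall(d,S)\in\ker A_k. \tag{18}
$$

*Then $x^*$ satisfies AOS2. If MPCC-LICQ holds at $x^*$, then $x^*$ is O-stationary and satisfies (6).*

Inequality (18) is an approximate weak second order condition for the subproblem, required only along orbits. Its two additional terms are the usual curvature terms of the cone. For matrices, $\langle\xi,S^2u\rangle=2\operatorname{tr}(\xi\,z\,u^\dagger z)$ with $z=g'd$. For $\mathbb R^m_+$ these terms vanish.

*Proof.* (i) We adapt the penalty argument of [2]. Let $\Sigma_k=\Sigma(g(x^k),h(x^k))$. The point $x^k$ locally minimizes $f$ subject to $(g,h)\in\Sigma_k$, $H=0$, and $G\le0$. Minimize

$$
f(x)+\|x-x^k\|^4+\frac j2\Bigl(\|g(x)-u\|^2+\|h(x)-v\|^2+\|H(x)\|^2+\|G(x)_+\|^2\Bigr)
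$$

over $x$ in a small closed ball about $x^k$ and $(u,v)\in\Sigma_k$. As $j\to\infty$, the minimizers tend to $(x^k,g(x^k),h(x^k))$. Fix $j$ and a minimizer $(x,u,v)$ within $1/k$ of this point, with $x$ interior to the ball. For large $k$ we have $G_i(x)<0$ for $i\notin I$. Put

$$
\lambda=j\bigl(u-g(x),\ v-h(x),\ H(x),\ G(x)_+\bigr).
$$

Stationarity in $x$ gives (A1). First derivatives along the curves (16) give (A2). For $(d,S)\in\ker A_{x,u,v}$, expand the penalized function along $(x+td,\exp(tS)u,\exp(-tS^\top)v)$. The coefficient of $t^2/2$ is nonnegative and equals

$$
d^\top\nabla^2_{xx}\mathcal L(x,\lambda)d+\Phi(S)+O(k^{-2})\|d\|^2 .
$$

This is (A3).

(ii) Put $a^k=\xi^k-\nabla_u\psi_k$ and $b^k=\eta^k-\nabla_v\psi_k$. Then (A1) holds. The first derivatives of $\psi_k$ along the curves (16) vanish, and $\langle\xi^k,Su^k\rangle=\langle\eta^k,S^\top v^k\rangle=0$. This gives (A2).

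The second derivative of $\psi_k$ along the first curve in (16) also vanishes. With $z=(Su^k,-S^\top v^k)$, this reads

$$
\langle z,\nabla^2\psi_k\,z\rangle=-\langle\nabla_u\psi_k,S^2u^k\rangle-\langle\nabla_v\psi_k,(S^\top)^2v^k\rangle .
$$

By the chain rule, (18) becomes (A3). The last assertion follows from Theorem 3.2. ∎

*Remark 3.* Take $x^k=x^*$ in (i), and let $\varphi_k$ be the indicator of $\{0\}$. This shows that every local minimizer of (SCMPCC) satisfies AOS2, with no constraint qualification.

## 4. Sharpness and examples

O-stationarity is exactly what the method reveals about the gradient of the objective.

**Theorem 4.1.** *Let $x^*$ be feasible and satisfy MPCC-LICQ. The following are equivalent.*

*(a) The point $x^*$ is O-stationary.*

*(b) For some $C^2$ objective $\hat f$ with $\nabla\hat f(x^*)=\nabla f(x^*)$, the point $x^*$ is the limit of a sequence of strict local minimizers of $\hat f$ on the feasible set.*

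*(c) For some $C^2$ objective $\hat f$ with $\nabla\hat f(x^*)=\nabla f(x^*)$, some run of Algorithm 1 converges to $x^*$.*

*The run in (c) can be chosen to consist of exact local minimizers of the subproblems.*

*Proof.* Lemma 2.5 shows that (a) implies (b), and Theorem 3.7 shows that (c) implies (a).

Assume (b), and let $y^j\to x^*$ be the strict local minimizers. Take $\mu^k=0$, so that $L_\rho$ is the quadratic penalty function. As $\rho\to\infty$, its minimizers over a small closed ball about $y^j$ tend to $y^j$. Hence there is $\bar\rho_j$ such that, for all $\rho\ge\bar\rho_j$, the function $L_\rho(\cdot,0)$ has a local minimizer within $1/j$ of $y^j$.

Put $\rho_k=\omega^k\bar\rho_1$, and choose $j(k)\to\infty$ with $\bar\rho_{j(k)}\le\rho_k$. Let $x^k$ be the corresponding local minimizer. By Remark 1, this is a run of Algorithm 1, and it converges to $x^*$. ∎

**Example 4.2** (second order information is needed). Consider problem (1). On the feasible set, the objective equals $\frac12\|X+Y-D\|^2+1$. The global minimizers are therefore $(D_+,0)$ and $(0,D_+)$. MPCC-LICQ holds everywhere, and the multipliers at the origin are $a=b=-D$.

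Let $c_1,c_2$ be the projectors onto the lines spanned by $(1,1)$ and $(1,-1)$. Since $Dc_1=c_2D$, the pair $(-D,-D)$ is balanced at $(tc_1,tc_2)$ for $t>0$. There is no biactive part at those points, so the origin is M-stationary. Since $D$ is indefinite, the origin is not O-stationary. No sequence covered by Theorem 3.7 or Theorem 3.9 can accumulate there.

Now take $\mu=0$ and $X=Y=\operatorname{diag}(s,-r)$, where

$$
s=\frac1{1+\lambda^0},\qquad r=\frac1{1+\rho+\lambda^0},\qquad\lambda^0=\rho(s^2+r^2).
$$

These equations determine a unique $\lambda^0>0$, which tends to infinity with $\rho$. Direct substitution gives $\nabla L_\rho=0$. Thus exact first order points of the subproblems converge to the origin.

The cone in this example is isomorphic to the three-dimensional second order cone. So a KKT-type conclusion, such as the one stated in [16, Theorem 3.4], cannot follow from first order stationarity of the subproblems and linear independence alone.

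**Example 4.3** (linearity does not replace MPCC-LICQ). Let $K$ be the cone of positive semidefinite $2\times2$ matrices, and let

$$
f(x)=-x_2-x_3,\qquad g(x)=\operatorname{diag}(x_1,x_2),\qquad h(x)=\operatorname{diag}(x_3,x_4).
$$

The points $(1/j,0,0,1/j)$ are local minimizers. They become strict after adding a function $\zeta$ as in Lemma 2.5. The proof that (b) implies (c) does not use MPCC-LICQ, so some run for $f+\zeta$ converges to the origin. Every multiplier there has $a_{22}=b_{11}=-1$. Hence the origin is not O-stationary.

## 5. Conclusions

For symmetric cone complementarity constraints with $C^2$ data, we identified the exact first order condition satisfied by feasible limit points of a second order augmented Lagrangian method under MPCC-LICQ. It coincides with M-stationarity for ordinary MPCCs and is strictly stronger when a biactive block has rank at least two. Given the multiplier, it can be checked by eigenvalue computations. The same condition holds for penalty, relaxation, smoothing, and barrier schemes, because all of them respect the automorphisms of the cone.

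Our results assume that the limit is feasible, and we have not tested the method numerically. Example 4.3 shows that linear constraints alone do not suffice. It remains open which weaker constraint qualifications preserve the conclusion.
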